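# Optimal Population Rates of Look-Ahead Gradient Methods for Smooth Convex-Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra-gradient (EG) and optimistic gradient descent ascent (OGDA) are explicit approximations of the proximal point method (PPM), and on training data they inherit its $O(1/T)$ rate. We determine how well such approximations can generalize. We consider full-batch *look-ahead schemes*, which combine finitely many recent gradients with fixed coefficients and query each look-ahead position at most $k$ times. For unconstrained smooth convex-concave problems with bounded solutions, $n$ samples and $T\ge\log^3 n$ steps, the optimal dimension-free rate for the expected strong primal-dual population risk is
$$\Theta\big(T^{-2k/(2k+1)}+n^{-1/2}\big).$$
The lower bound holds for every such scheme, every predetermined schedule with steps at most the inverse smoothness constant, and every way of averaging the iterates. It uses dimension exponential in $n$. The upper bound also holds with high probability, and is attained by a predictor-corrector method with linearly increasing steps. For $k=1$, EG and OGDA attain it with the same schedule. Hence no fixed look-ahead scheme matches the population rate of PPM.

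## 1 Introduction

Minimax problems arise in adversarial training, robust optimization and reinforcement learning. They are usually solved on a training sample, so a fast optimization rate is useful only if it carries over to the population.

For smooth convex-concave problems the reference algorithm is PPM. It converges at rate $1/T$ and is stable under changes of the sample (Farnia & Ozdaglar, 2021), but its update is implicit. In practice it is replaced by an explicit approximation such as EG, OGDA or a few fixed-point iterations. For optimization, one look-ahead query already recovers the full rate (Nemirovski, 2004; Mokhtari et al., 2020).

Li & Liu (2022) proved high probability generalization bounds of the same order for PPM, EG and OGDA. They assume strong convexity and strong concavity, and run each method for order $n^2$ steps. Stability then follows from closeness to the empirical saddle point, whichever method is used. This leaves open what is lost by approximating the proximal step when there is no such curvature.

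We answer this question for full-batch methods on unconstrained smooth convex-concave problems with bounded solutions. All rates are worst-case over the dimension. Our contributions are as follows.

1. We prove a barrier for all look-ahead schemes, a class of explicit multistage and multistep methods (Definition 3). If a scheme has depth $k$ and $T\ge\log^3n$, then no predetermined steps below the inverse smoothness constant, stopping rule or averaging weights give population risk of smaller order than $T^{-2k/(2k+1)}$.

2. We attain the barrier for every $k$, up to the unavoidable term $n^{-1/2}$ and with no logarithmic loss. The method uses $k$ gradient evaluations per step and a linear warm-up of the step size. Constant steps cannot attain this exponent.

3. As the first case, the best step-size schedule for EG and OGDA has exponent exactly $2/3$. These methods need $\Theta(n^{3/4})$ steps to reach the statistical limit $n^{-1/2}$, whereas PPM needs $O(n^{1/2})$.

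## 2 Related Work

**Algorithmic stability.** Stability bounds for minimax learning were developed by Zhang et al. (2021), Farnia & Ozdaglar (2021), Lei et al. (2021) and Li & Liu (2022). Without strong concavity, Ozdaglar et al. (2022) bound the strong generalization error by the square root of the stability parameter. Bassily et al. (2023) obtain nearly optimal strong risk by recursive regularization.

The closest work on EG is by Zhang et al. (2023). Their bound on its sensitivity to perturbations either grows exponentially with the number of steps or does not vanish. They also show that an accurately solved proximal step avoids this problem at a logarithmic cost. Attia & Koren (2021) prove that Nesterov's method is exponentially unstable. We borrow their idea of building a hard function along the trajectory. We also use the unobserved coordinate of Shalev-Shwartz et al. (2010) and the encoding of the sample in the iterate from Schliserman et al. (2025).

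**Convergence analysis.** EG and OGDA go back to Korpelevich (1976) and Popov (1980). Repeated extrapolation is studied by Nemirovski (2004) and Azizian et al. (2020). Gorbunov et al. (2022) show that the EG operator, unlike that of PPM, need not be cocoercive. Our gradient-norm identity is of the kind used there and by Cai et al. (2022). Wu et al. (2026) study step-size schedules for EG. These works concern optimization error only.

## 3 Preliminaries

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\mathbb P$, with $n\ge3$. For a loss $f(x,y;z)$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, write
$$F(x,y)=\mathbb E_z f(x,y;z),\qquad F_S(x,y)=\frac1n\sum_{i=1}^n f(x,y;z_i).$$
For $v=(x,y)$ let $g(v;z)=(\nabla_xf,-\nabla_yf)$, and let $G$ and $G_S$ be its population and empirical averages. The initial point is $v_0$, and $|\cdot|$ is the Euclidean norm.

**Assumption 1** (Convexity and smoothness). *For every $z$, the loss is convex in $x$ and concave in $y$, and $g(\cdot\,;z)$ is $1$-Lipschitz on the whole space.*

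**Assumption 2** (Bounded solutions). *$F$ and every $F_S$ have a saddle point within distance $1$ of $v_0$.*

A problem satisfying both assumptions is *admissible*. For smoothness $\beta$ and distance $D$, divide all steps by $\beta$ and multiply all risks by $\beta D^2$.

Let $\mathcal X$ and $\mathcal Y$ be the balls of radius $3$ around the two components of $v_0$. They serve only to measure risk, and the algorithms do not project.

**Definition 1** (Risks). *The strong primal-dual (PD) population risk is*
$$\triangle^s(x,y)=\max_{y'\in\mathcal Y}F(x,y')-\min_{x'\in\mathcal X}F(x',y).$$
*With $R(x)=\max_{y\in\mathcal Y}F(x,y)$, the excess primal risk is $R(x)-\min_{\mathcal X}R$. It is at most $\triangle^s(x,y)$.*

**Definition 2** (Argument stability). *A map $S\mapsto w(S)$ is $\epsilon$-argument-stable if replacing one example moves $w(S)$ by at most $\epsilon$.*

**Definition 3** (Look-ahead scheme). *A scheme with $s$ queries and memory $m$ performs, for $i=1,\dots,s$,*
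$$u_t^i=v_t-\eta_t\Big(\sum_{j<i}a_{ij}G_S(u_t^j)+\sum_{l=1}^m\sum_{j=1}^s a^{(l)}_{ij}G_S(u_{t-l}^j)\Big),\qquad v_{t+1}=v_t-\eta_t\sum_{i=1}^s b_iG_S(u_t^i). \tag{1}$$
*The coefficients are fixed real numbers, and $u_t^j=v_0$ for $t<0$. The node $c_i$ of query $i$ is the sum of all coefficients in the formula for $u_t^i$. We require $\sum_i b_i=1$, $c_i\in[0,1]$, and $b_i=0$ whenever $c_i=0$. The depth is the largest number of queries that share a positive node.*

The node measures how far ahead a query looks. Our main examples have the form
$$u_t^1=v_t-\eta_t\pi_t,\qquad u_t^{i+1}=v_t-\eta_tG_S(u_t^i)\ \ (i<k),\qquad w_t=u_t^k,\qquad v_{t+1}=v_t-\eta_tG_S(w_t). \tag{2}$$

- **EG** has $k=1$ and $\pi_t=G_S(v_t)$. Its query at $v_t$ has node $0$, so its depth is $1$.
- **OGDA** has $k=1$ and $\pi_t=G_S(w_{t-1})$. Its depth is $1$.
- **PC$_k$**, the predictor-corrector method, has $\pi_t=2G_S(w_{t-1})-G_S(w_{t-2})$. Its depth is $k$.

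## 4 Main Results

**Theorem 1.** *Let $k,T\ge1$ and $\Phi_k=T^{-2k/(2k+1)}+n^{-1/2}$.*

*(a.) There are absolute constants $\eta_*,C>0$ with the following property. Run PC$_k$, or EG or OGDA if $k=1$, for $N=\min\{T,\lceil n^{(2k+1)/(4k)}\rceil\}$ steps with*
$$\eta_t=\eta_*N^{-1/(2k+1)}\cdot\frac{t+5}{5N},\qquad 0\le t<N,$$
*and output $\bar w=\sum_t\eta_tw_t/\sum_t\eta_t$. On every admissible problem, $\mathbb E\,\triangle^s(\bar w)\le C\Phi_k$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\triangle^s(\bar w)\le C\,\Phi_k\log(e/\delta).$$

*(b.) For every look-ahead scheme of depth at most $k$ there is $c>0$ with the following property. For all $T\ge\log^3n$ and all $\eta_0,\dots,\eta_{T-1}\in(0,1]$, there is an admissible problem, in dimension $2^{O(n)}T$, such that*
$$R(x)-\min_{\mathcal X}R\ge c\,T^{-2k/(2k+1)}$$
*for every sample $S$ and every $(x,y)$ in the convex hull of the iterates and queries.*

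**Corollary 1.** *Fix $k$ and let $T\ge\log^3n$. For PC$_k$, and for EG and OGDA with $k=1$, minimize the worst-case expected risk over predetermined steps in $(0,1]$ and over outputs in the convex hull of the iterates and queries. For both risks in Definition 1, the result is $\Theta(\Phi_k)$. No look-ahead scheme of depth at most $k$ has a smaller order.*

**Corollary 2.** *Fix a look-ahead scheme of depth at most $k$. For every $T$ and every constant step in $(0,1]$, the conclusion of Theorem 1(b) holds, in some finite dimension, with the bound $c\,T^{-(2k+1)/(2k+3)}/\log n$.*

**Remark 1.** Since $\frac{2k+1}{2k+3}<\frac{2k}{2k+1}$, warm-up gives a polynomial improvement over every constant step. It lets the empirical gradient become small before the large steps are taken. The remaining instability is governed by the *increment* of the step size.

**Remark 2.** The lower bound exploits the following feature of explicit methods. A bilinear coupling that is switched on for a single query copies one variable into another, and is switched off before the reaction on the first variable is felt. Repeated copying amplifies a faint trace of the sample. Isolating one query among $k$ costs a factor $\eta^{k-1}$ in the strength of the coupling, which produces the exponent.

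**Remark 3.** Part (b) concerns the class (1). It does not restrict anchored or regularized methods, adaptive steps, or stochastic methods. One-pass stochastic approximation, for example, attains the rate $n^{-1/2}$ (Nemirovski et al., 2009). The hard problems are not strongly-convex-strongly-concave, so there is no conflict with Li & Liu (2022).

## 5 Applications

Table 1 lists the consequences for specific methods.

| Method | Gradients per step | Expected risk, best schedule | Steps to reach order $n^{-1/2}$ |
|---|---|---|---|
| EG | 2 | $\Theta(T^{-2/3}+n^{-1/2})$ | $\Theta(n^{3/4})$ |
| OGDA | 1 | $\Theta(T^{-2/3}+n^{-1/2})$ | $\Theta(n^{3/4})$ |
| PC$_2$ | 2 | $\Theta(T^{-4/5}+n^{-1/2})$ | $\Theta(n^{5/8})$ |
| PC$_k$ | $k$ | $\Theta(\Phi_k)$ | $\Theta(n^{1/2+1/(4k)})$ |
| Any scheme of depth $\le k$ | any fixed number | $\Omega(\Phi_k)$ | $\Omega(n^{1/2+1/(4k)})$ |
| PPM | implicit | $O(T^{-1}+n^{-1/2})$ | $O(n^{1/2})$ |

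Table 1: Worst-case strong PD population risk under Assumptions 1 and 2, for $T\ge\log^3n$.

### 5.1 Descriptions of Table 1

The first five rows follow from Corollary 1, and the last is justified in Remark 4. EG and PC$_2$ cost the same per step, but PC$_2$ has a polynomially better population rate. The constants in Theorem 1(a) do not depend on $k$, so a depth of order $\log T$ recovers the rate of PPM. No fixed depth does.

## 6 Conclusion

For unconstrained smooth convex-concave problems, the depth of a look-ahead scheme limits its dimension-free population rate, and PC$_k$ with linear warm-up reaches that limit. It remains open whether the same exponents hold in polynomial dimension, and whether data-dependent steps can improve them.

## A Proof of Theorem 1

We begin with two tools. Notation introduced in a subsection is local to it.

**Lemma 1** (Nguyen-Cung & Nguyen, 2026). *Let $\phi_1(S),\dots,\phi_n(S)$ take values in a Hilbert space. Suppose that $\mathbb E_{z_i}\phi_i=0$, that $|\mathbb E[\phi_i\mid z_i]|\le M$, and that changing $z_j$ for $j\ne i$ moves $\phi_i$ by at most $\gamma$. Then for $p\ge2$,*
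$$\Big\|\sum_i\phi_i\Big\|_{L_p}\le15pn\gamma+2M\sqrt{pn}.$$

The second tool says that a monotone operator is nearly affine on any segment where monotonicity is nearly tight. It is a case of the transportation argument for enlargements of monotone operators (see Monteiro & Svaiter, 2010).

**Lemma 2.** *Let $A$ be monotone and $1$-Lipschitz on the whole space. For all $a,b$,*
$$\Big|A\Big(\frac{a+b}2\Big)-\frac{A(a)+A(b)}2\Big|^2\le\langle A(a)-A(b),a-b\rangle.$$

*Proof.* Let $o$ be the midpoint, $\bar A=(A(a)+A(b))/2$, $d=A(o)-\bar A$, and let $M$ be the right side. Averaging the monotonicity inequalities for $(u,a)$ and $(u,b)$ gives $\langle A(u)-\bar A,u-o\rangle\ge-M/4$. At $u=o-d/2$, the left side is at most $-|d|^2/2+|d|^2/4$. ∎

### A.1 Proof of Part (a)

Write $\eta_t=h(t+5)$, $\bar\eta=\eta_*N^{-1/(2k+1)}$ and $H=\sum_{t<N}\eta_t$. Then $\eta_t\le\bar\eta$ and $1\le\eta_{t+1}/\eta_t\le6/5$. We take $\eta_*$ small. Implied constants are absolute, and do not depend on $\eta_*$ until the last step.

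Set $v_t=w_t=v_0$ for $t<0$, and define
$$G_t=G_S(v_t),\quad g_t=G_S(w_t),\quad d_t=v_{t+1}-v_t,\quad D_t=G_{t+1}-G_t,\quad \xi_{t+1}=|w_t-v_{t+1}|.$$
Thus $|g_t-G_{t+1}|\le\xi_{t+1}$ and $|D_t|\le|d_t|$. For every $u$,
$$|v_{t+1}-u|^2-|v_t-u|^2=-2\eta_t\langle g_t,w_t-u\rangle+|w_t-v_{t+1}|^2-|w_t-v_t|^2. \tag{3}$$
All sums below may be taken over any initial segment of $0,\dots,N-1$.

**Step 1: the inner iteration.** Successive differences in the sequence $u_t^1,\dots,u_t^k,v_{t+1}$ shrink by a factor of at most $\eta_t$. Also $|v_{t+1}-u_t^1|=\eta_t|g_t-\pi_t|$. Hence
$$\xi_{t+1}\le2\eta_t^k|g_t-\pi_t|\le2\eta_t^k\,(e_t+\xi_{t+1}+2\xi_t+\xi_{t-1}),$$
where $e_t=|D_t-D_{t-1}|$ for PC$_k$ and $e_t=|D_t|$ for EG and OGDA. Square, sum, and absorb the $\xi$ terms. For $0\le p\le4$ this gives
$$\sum\eta_t^p\xi_{t+1}^2\lesssim\sum\eta_t^{p+2k}e_t^2\lesssim\sum\eta_t^{p+2}|D_t|^2. \tag{4}$$

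**Step 2: optimization error.** The last two terms of (3) total at most $2\xi_{t+1}^2-|d_t|^2/2$. By (4), their sum over $t$ is at most $-\frac14\sum|d_t|^2$. Therefore
$$\sum\eta_t\langle g_t,w_t-u\rangle\le\tfrac12|v_0-u|^2. \tag{5}$$
Now take $u$ in (3) to be the empirical saddle point $v^*$. We get $|v_t-v^*|\le1$ and $\sum|d_t|^2\le4$. Since $d_t=-\eta_tg_t$ and $|G_0|\le1$, it follows that
$$\sum\eta_t^2|G_t|^2\lesssim1. \tag{6}$$

By induction on (2), all queries lie within $2$ of $v^*$, and so within $3$ of $v_0$. Assumption 2 for the sample $(z,\dots,z)$ gives $|g(\cdot\,;z)|\le4$ on this ball.

**Step 3: second differences of the gradient.** Let $M_t=\langle D_t,d_t\rangle\ge0$. Expanding squares,
$$\frac{2M_t}{\eta_t}=|G_t|^2-|G_{t+1}|^2+|G_{t+1}-g_t|^2-|G_t-g_t|^2\le|G_t|^2-|G_{t+1}|^2+2\xi_{t+1}^2-\tfrac12|D_t|^2.$$
Multiply by $\eta_t^3$, sum by parts, and use (4) and (6). Since $\eta_t^3-\eta_{t-1}^3\le3h\eta_t^2$ and $\eta_0=5h$,
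$$\sum\eta_t^2M_t+\sum\eta_t^3|D_t|^2\lesssim h\sum\eta_t^2|G_t|^2\lesssim h. \tag{7}$$
This is where warm-up enters.

Put $K_t=|D_t-D_{t-1}|$ and $J_t=|d_t-d_{t-1}|$. The midpoint of $v_{t-1}$ and $v_{t+1}$ is at distance $J_t/2$ from $v_t$, and
$$\langle G_{t+1}-G_{t-1},v_{t+1}-v_{t-1}\rangle\le2M_t+2M_{t-1}+K_tJ_t.$$
Lemma 2 gives $K_t\le2(2M_t+2M_{t-1}+K_tJ_t)^{1/2}+J_t$, so $K_t^2\lesssim M_t+M_{t-1}+J_t^2$. Moreover, $J_t\lesssim\eta_t(|D_t|+\xi_{t+1}+\xi_t)+h|G_t|$. By (4), (6) and (7),
$$\sum\eta_t^2K_t^2\lesssim h. \tag{8}$$

**Step 4: stability.** Consider runs on two neighboring samples. Primes mark the second run, and hats mark differences between the runs. Let $E=\max_{t\le N}|\hat v_t|$.

The two operators differ by at most $\rho=8/n$ at all points visited. By induction on (2), corresponding queries differ by at most $2(E+\rho)$. Monotonicity gives $\langle\hat g_t,\hat w_t\rangle\ge-\rho|\hat w_t|$. Identity (3) also holds for the differences, with $u=0$, so
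$$|\hat v_{t+1}|^2-|\hat v_t|^2\le4\eta_t\rho(E+\rho)+Z_t,\qquad Z_t=|\hat w_t-\hat v_{t+1}|^2-|\hat w_t-\hat v_t|^2. \tag{9}$$

For PC$_k$, we have $Z_t\le(\xi_{t+1}+\xi'_{t+1})^2$. Then (4) and (8) give $\sum Z_t\lesssim\bar\eta^{2k-2}h$.

For EG and OGDA, let $\Xi_t=\xi_t+\xi_{t+1}+\xi'_t+\xi'_{t+1}$. By (4) and (7), $\sum\eta_t^2\Xi_t^2\lesssim h$. Also
$$Z_t=\eta_t^2\big(|\hat g_t-\hat\pi_t|^2-|\hat\pi_t|^2\big)\le\eta_t^2\big(2|\hat D_t|^2-\tfrac12|\hat G_t|^2+3\Xi_t^2\big).$$
Let $Q_t=\langle\hat G_t,\hat D_{t-1}\rangle$. Then $Q_0=0$, $-\frac14|\hat G_{t-1}|^2\le Q_t\le2(E+\rho)^2$, and
$$2|\hat D_t|^2=2(Q_{t+1}-Q_t)-2\langle\hat G_t,\hat D_t-\hat D_{t-1}\rangle\le2(Q_{t+1}-Q_t)+\tfrac14|\hat G_t|^2+4(K_t+K_t')^2.$$
Since $0\le\eta_t^2-\eta_{t-1}^2\le\eta_{t-1}^2/2$, summation by parts yields
$$\sum2\eta_t^2(Q_{t+1}-Q_t)\le4\eta_*^2(E+\rho)^2+\tfrac14\sum\eta_t^2|\hat G_t|^2.$$
The terms in $|\hat G_t|^2$ cancel, and (8) gives $\sum Z_t\le4\eta_*^2(E+\rho)^2+O(h)$.

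In all cases, summing (9) and solving for $E$ shows that each $w_t$ is $\epsilon$-argument-stable, with
$$\epsilon\lesssim\frac{1+H}n+\bar\eta^{k-1}\sqrt h. \tag{10}$$

**Step 5: population risk.** We use the reduction of Bousquet et al. (2020), applied to gradients as in Lei (2023). Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$, and put
$$\phi_i=\mathbb E_{z_i'}\big[g(w_t(S^{(i)});z_i)-G(w_t(S^{(i)}))\big].$$
The average of the $\phi_i$ is within $2\epsilon$ of $G_S(w_t)-G(w_t)$. Lemma 1 applies with $M=8$ and $\gamma=2\epsilon$, so
$$\|G_S(w_t)-G(w_t)\|_{L_p}\lesssim p\epsilon+\sqrt{p/n}.$$
By convexity-concavity and (5),
$$\triangle^s(\bar w)\le\max_{u\in\mathcal X\times\mathcal Y}\sum_t\frac{\eta_t}H\langle G(w_t),w_t-u\rangle\le\frac9H+8\sum_t\frac{\eta_t}H|G(w_t)-G_S(w_t)|.$$
Our parameters give $H\asymp N^{2k/(2k+1)}\lesssim\sqrt n$ and $\bar\eta^{k-1}\sqrt h\le N^{-2k/(2k+1)}$. Hence $\|\triangle^s(\bar w)\|_{L_p}\lesssim p\,\Phi_k$. Taking $p=2$ gives the bound in expectation. Markov's inequality with $p=\max\{2,\log(1/\delta)\}$ gives the high probability bound. ∎

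**Remark 4.** For PPM with unit steps, $w_t=v_{t+1}$, so $\xi_t=0$ and $Z_t\le0$. Steps 2, 4 and 5 then give expected risk $O(1/N+N/n+n^{-1/2})$. Taking $N=\min\{T,\lceil\sqrt n\rceil\}$ gives the last row of Table 1.

### A.2 Proof of Part (b)

Fix a scheme of depth at most $k$. We choose small constants $\kappa\gg\gamma\gg\varepsilon$ in this order, and then a large constant $C_0$. All depend only on the scheme. Implied constants depend on the scheme but not on these four, while $c$ and $C$ may also depend on $\kappa,\gamma,\varepsilon$.

Let $\tau_t=\sum_{l<t}\eta_l$. The *time* of $v_t$ is $\tau_t$, and the time of $u_t^i$ is $\tau_t+c_i\eta_t$.

**Proposition 1.** *Let all steps lie in $(0,1]$. For $N\ge1$ put*
$$H=\sum_{t<N}\eta_t,\qquad V=\sum_{t<N}\eta_t^2,\qquad\theta=\frac H{2N}.$$
*Suppose that $V\ge C_0\max\{\log n,\ \max_{t<N}\eta_t/\theta\}$. Then there is an admissible problem in dimension $2^{O(n)}N$ with the following property. For every $S$, every convex combination of iterates and queries, including those after step $N$, has excess primal risk at least $c\min\{1/H,\ \theta^k/\sqrt H\}$.*

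We first record how the scheme acts on one linear coordinate.

**Lemma 3.** *Run (1) on $\mathbb C$ from $v_0\ne0$, where a query at $u$ returns $\lambda_uu$ and $|\lambda_u|\le\bar\lambda$. If $\bar\lambda$ is small enough, then $u_t^i/v_t$ and $v_{t+1}/v_t$ equal $1+O(\eta_t\bar\lambda)$. If $\lambda_u\equiv\lambda$, then for some real $\vartheta,\vartheta'=O(1)$,*
$$\frac{u_t^i}{v_t}=1-c_i\eta_t\lambda+\vartheta\eta_t\lambda^2+O(\eta_t|\lambda|^3),\qquad\frac{v_{t+1}}{v_t}=1-\eta_t\lambda+\vartheta'\eta_t^2\lambda^2+O(\eta_t^2|\lambda|^3).$$

*Proof.* Suppose that the queries of the previous $m$ steps have modulus at most $2|v_t|$. Then (1) gives the first claim at step $t$. Multiplying at most $m+1$ such ratios shows that all remembered queries equal $(1+O(\bar\lambda))v_{t+1}$, which closes the induction. Substituting these estimates back into (1) twice gives the expansions, because the coefficients are real. ∎

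*Proof of Proposition 1.*

**Step 1: a clock.** Let $\mu=1/H$ and $\omega=V^{-1/2}$. Since $H^2/N\le V\le H$,
$$\mu\le\omega^2,\qquad\mu/\omega\ge2\theta\omega. \tag{11}$$
Give the maximizer variables $p\in\mathbb C=\mathbb R^2$ and $q\in\mathbb R$, and give the minimizer corresponding variables $p',q'$. Set
$$f_{\rm clock}=\omega\langle p',p\rangle+\frac\mu2\big(|p'|^2+q'^2-|p|^2-q^2\big),$$
with initial values $p=q=q'=1/4$ and $p'=-\mathrm i/4$.

Consider first the *free* clock, driven by this term alone. Then $p'=-\mathrm ip$ and $q'=q$ throughout. Lemma 3 applies to $p$ with $\lambda=\mu+\mathrm i\omega$, and to $q$ with $\lambda=\mu$. Since $\mu H=\omega^2V=1$, both $|p|$ and $q$ are of order $1$ during the first $N$ steps.

Take two points in this period whose times differ by $\tau$. Using $\operatorname{Im}\lambda^2\le2\omega^3$ and $\omega^2\eta_t\le\theta/C_0$, we find that:

- the arguments of $p$ differ by $\omega\tau(1+O(\omega^2))+O(\theta\omega/C_0)$;
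- the values of $\log q$ differ by $\mu\tau(1+O(\mu))+O(\theta\mu/C_0)$.

Define the maximizer's *reading* as $\zeta=(\nu(p),q)$. Here $\nu$ is smooth with bounded first and second derivatives, and equals $p/|p|$ on the annulus visited. The minimizer's reading is $(\nu(p'),q')$. We compare arguments when $\tau\le1/\omega$, and use $q$ and (11) otherwise. This gives $r\asymp\kappa\theta\omega$ such that:

- equal times have readings within $r/2$;
- times at least $\kappa\theta$ apart have readings at least $10r$ apart;
- times at least $1/\omega$ apart have values of $q$ that differ by order $\mu/\omega$ or more, and by at least $20r$.

The remaining terms of the loss will have the following property.

> **(F)** Their gradient in the clock variables is $O(\gamma\mu r)$ everywhere. Their derivative in $q$ vanishes unless $q\gtrsim1$, and likewise for $q'$.

Let $E_t$ be the largest deviation of the clock in $v_0,\dots,v_t$ from the free clock. Under (F), equation (1) and $|1-\eta_t\lambda|\le1+\eta_t^2\omega^2$ give
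$$E_{t+1}\le(1+O(\eta_t^2\omega^2))E_t+O(\eta_t\gamma\mu r).$$
So during the first $N$ steps all readings are within $O(\gamma r)\le r/2$ of the free readings.

Also under (F), Lemma 3 applies to $q$ and $q'$ at all times, with $\lambda_u=\mu(1+O(\gamma))$. These coordinates therefore stay positive and decrease along the iterates. After step $N$ they never exceed $1+O(\mu)$ times their values at $v_N$.

**Step 2: pulses and gates.** Call step $t$ *large* if $\eta_t\ge\theta$. The other steps contribute at most $N\theta^2\le V/4$ to $V$. Steps with $\tau_t<1$ or $\tau_{t+1}>H-1/\omega$ contribute at most $\sqrt V+3$. Among the remaining large steps, keep every $(m+3)$-th one, with the best offset. This gives a set $P$ of *pulses* with
$$\sum_{t\in P}\eta_t^2\gtrsim V. \tag{12}$$

Next we select queries within a step. The selection resembles the partition of Runge–Kutta stages in Hundsdorfer & Spijker (1981). Write $b(I)=\sum_{i\in I}b_i$, and put $a_{ij}=0$ for $j\ge i$. Choose a node $c_*>0$ such that $I_0=\{i:c_i=c_*\}$ has $b(I_0)\ne0$.

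Given $I_l$, let $d_l(i)=\sum_{j\in I_l}a_{ij}$. If $d_l$ vanishes on $I_l$, stop and put $L=l$. Otherwise $d_l$ is not constant on $I_l$, because it vanishes at the smallest element. Some level set $I_{l+1}=\{i\in I_l:d_l(i)=d_l^*\}$ is then a proper subset with $b(I_{l+1})\ne0$. Since $|I_0|\le k$, we have $L\le k-1$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Each pulse $t$ will have an *owner*, one of the two players, who receives new scalar variables $\psi_0,\dots,\psi_{L-1}$, called probes. Let $\zeta$ be the owner's reading, and let $\zeta_t$ be its free value at a query of step $t$ in $I_0$. Suppressing the index $t$, define scales and *gates* by
$$A_0=r\sqrt\mu,\qquad A_{l+1}=\kappa\varepsilon\sqrt\gamma\,\eta_tA_l,$$
$$B_0=\varphi\Big(\frac{|\zeta-\zeta_t|}r\Big),\qquad B_{l+1}=B_l\,\varphi\Big(\frac{|\psi_l-\varepsilon\eta_tA_ld_l^*|}{\kappa\varepsilon\eta_tA_l}\Big).$$
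Put $A=(\kappa\varepsilon\sqrt\gamma\,\theta)^{k-1}A_0$, so that $A\le A_L$ for every pulse.

Gates of distinct pulses with the same owner have disjoint supports. Under (F), Step 1 also gives the following facts.

- In step $t$, $B_0$ equals $1$ at the queries in $I_0$ and $0$ at the others, with zero gradient in both cases.
- $B_0$ vanishes at all queries of earlier steps, and at all queries after the next large step. This includes all steps after $N$, because $q$ and $q'$ are then too small.
- Call a later step a *side step* if $B_0\ne0$ at one of its queries with $b_i\ne0$. Such queries have positive nodes, so the side steps have total length $O(\kappa\theta)$.

By the spacing of $P$, all queries at which one pulse is active have left the memory before the next pulse begins.

**Step 3: the loss.** Let $z$ be uniform on $\{1,\dots,2n\}$. Let $\Sigma$ be the set of possible frequency vectors of a sample, so $|\Sigma|\le8^n$. Write $\sigma_S$ for the frequency vector of $S$. Basis vectors are denoted by $\mathbf 1_z\in\mathbb R^{2n}$ and $\mathbf 1_\sigma\in\mathbb R^\Sigma$.

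Give the minimizer an *encoder* $e\in\mathbb R^{2n}$, with coordinate sum $\bar e$, and define
$$\Theta(e)=\big(1-\varphi(32\bar e/\gamma)\big)\sum_{\sigma\in\Sigma}\varphi\big(4n|e/\bar e-\sigma|\big)\mathbf 1_\sigma,$$
with $\Theta=0$ for $\bar e\le\gamma/32$. The summands have disjoint supports. Hence $|\Theta|\le1$, $\|D\Theta\|\le\Lambda$ and $\|D^2\Theta\|\le\Lambda^2$, where $\Lambda=Cn^{3/2}$. If $e=\bar e\sigma$ with $\bar e\ge\gamma/16$, then $\Theta(e)=\mathbf 1_\sigma$ and $D\Theta(e)=0$.

For $a>0$, define a cutoff and a *wall* by
$$\chi_a(x)=x\,\varphi(|x|/a),\qquad W_a(x)=\tfrac1{16}(|x|-a)_+^2.$$
The cutoff is the identity for $|x|\le a$. It and its first two derivatives are $O(a)$, $O(1)$ and $O(1/a)$. The wall is convex with Hessian at most $I/8$, and its Hessian is at least $I/16$ where $|x|\ge2a$.

We divide an initial part of $P$ into consecutive stages $P_0,\dots,P_{K-1}$, with $K$ even. The maximizer owns the even stages and the minimizer the odd ones. Each pulse gives its owner a new *target* variable $Y_t\in\mathbb R^\Sigma$.

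For $j\ge1$, the *source* $X_j$ is a linear combination of the targets of stage $j-1$, with a unit coefficient vector. Each source has a scale $\rho_j$, and we also fix $\rho_0\le1/\Lambda$. The stages, coefficients and scales are chosen in Step 5. Put
$$\tilde X_0=\rho_0\Theta(e),\qquad\tilde X_j=\chi_{4\rho_j}(X_j)\ \ (j\ge1),\qquad\bar A_j=\min\{A,\rho_j\},\qquad\alpha_j=\varepsilon\bar A_j/\rho_j.$$
For $t\in P_j$, let
$$\Gamma_t=\sum_{l<L}\varepsilon A_lB_l\,\chi_{A_l}(\psi_l)+B_L^2\Big[\alpha_j\big\langle\tilde X_j,\chi_{2\bar A_j}(Y_t)\big\rangle-\frac\gamma2\big|\chi_{2\bar A_j}(Y_t)\big|^2\Big]. \tag{13}$$

Finally, give the maximizer a variable $y_*\in\mathbb R^\Sigma$. Let $U_z$ be the diagonal matrix whose entry at $\sigma$ is $1$ if $\sigma_z=0$, and $0$ otherwise. The loss is
$$\begin{aligned}f={}&f_{\rm clock}+\frac\gamma2\Big|e-\frac{\mathbf 1_z}4\Big|^2+\gamma\langle y_*,U_zX_K\rangle+\sum_{j=1}^{K-1}(-1)^jW_{2\rho_j}(X_j)\\&+\sum_{j=0}^{K-1}(-1)^j\sum_{t\in P_j}\Big(\Gamma_t-W_{\bar A_j}(Y_t)-\frac\gamma2\sum_{l<L}\psi_{t,l}^2\Big).\end{aligned}\tag{14}$$
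All variables other than the clock start at zero.

**Step 4: admissibility.** This step holds for any choice of stages, unit coefficient vectors and scales. At any point, at most one $\Gamma_t$ per owner is active. By symmetry, consider one owned by the maximizer.

For a direction in the owner's variables, put
$$\ell^2=\mu(|dp|^2+dq^2)+\gamma\sum_ld\psi_l^2.$$
The quadratic terms of (14) contribute at most $-\ell^2$ to the second derivative. The first two directional derivatives of $B_l$ are $O(\ell/A_l)$ and $O(\ell^2/A_l^2)$. So the first sum in (13) has second derivative $O(\varepsilon/\gamma)\ell^2$.

The bracket in (13) is $O(\gamma\bar A_j^2)$, and its gradient in $Y_t$ is $O(\gamma\bar A_j)$. Since $\bar A_j\le A_L$, the second term of (13) has second derivative at most
$$O(\gamma)\big(\ell^2+B_L\,\ell\,|dY_t|\big)+B_L^2\cdot\begin{cases}-\gamma|dY_t|^2,&|Y_t|\le2\bar A_j,\\O(\gamma)|dY_t|^2,&|Y_t|>2\bar A_j.\end{cases}$$
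In the first case, completing the square bounds this by $O(\gamma)\ell^2$. In the second case, the wall $W_{\bar A_j}$ absorbs the terms in $dY_t$. Either way, the total is at most $-\ell^2/2$.

The other player enters $\Gamma_t$ only through $\tilde X_j$. For $j\ge1$, the Hessian in $X_j$ vanishes when $|X_j|\le4\rho_j$. Elsewhere it is $O(\alpha_j\bar A_j/\rho_j)=O(\varepsilon)$, and $W_{2\rho_j}$ dominates it. For $j=0$, the Hessian in $e$ is $O(\varepsilon\bar A_0^2\Lambda^2)=O(\varepsilon)$, and the encoder's quadratic term dominates it.

Thus $f$ is convex-concave, and it keeps curvature at least $\mu/2$ in $q'$. The mixed derivatives of $\Gamma_t$ between the players are $O(\varepsilon)$. The walls contribute at most $1/4$ to the Hessian norm, and all other terms contribute $O(\omega+\gamma+\varepsilon/\gamma)$. This proves Assumption 1.

The clock gradient of $\Gamma_t$ is $O(\gamma A_0^2/r)=O(\gamma\mu r)$. On the support of $B_0$, the owner's coordinate $q$ or $q'$ is of order $1$. This proves (F).

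All gates vanish near $q=q'=0$. So $F_S$ has a saddle point with $e=\sigma_S/4$ and all other variables zero. The same holds for $F$, with the uniform frequency vector. These points are within distance $1$ of $v_0$, which proves Assumption 2.

**Step 5: amplification.** By Lemma 3 with $\lambda=\gamma$, the encoder's quadratic term gives $e=\bar e\sigma_S$, where $\bar e$ does not depend on $S$. Moreover, $\bar e\ge\gamma/16$ at every query of a step with $\tau_t\ge1$. So whenever a gate is active, $\tilde X_0=\rho_0\mathbf 1_{\sigma_S}$ and the gate exerts no force on $e$.

Cutoffs and walls are radial, and $\frac1n\sum_iU_{z_i}\mathbf 1_{\sigma_S}=0$. By induction, $y_*$ stays zero, and every target and source is a multiple of $\mathbf 1_{\sigma_S}$ with a coefficient independent of $S$. We identify these vectors with their coefficients.

We now choose the stages in order. A pulse does not affect earlier queries, and we check below that no wall is ever active. The choices are therefore well defined and independent of $S$.

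Suppose that the source equals $\rho=\rho_j$ at the start of stage $j$, and write $\alpha=\alpha_j$. Consider a pulse $t$ of this stage at which the source has value $X\in[\rho/2,3\rho/2]$.

*The probes isolate $I_L$.* We claim that in step $t$, $B_l(u_t^i)=1$ for $i\in I_l$ and $B_l(u_t^i)=0$ otherwise, with zero gradient. This holds for $l=0$. Suppose that it holds, for all $l$, at the queries before $i$. At those queries the only forces on $\psi_l$ are $\varepsilon A_l$ on $I_l$ and the damping $-\gamma\psi_l$. Hence
$$\psi_l(u_t^i)=\varepsilon\eta_tA_l\big(d_l(i)+O(\gamma)\big),$$
which lies in the region where the cutoff is the identity. The error $O(\gamma)$ is below $\kappa$, and distinct values of $d_l$ differ by more than $4\kappa$. The claim for query $i$ follows by induction on $l$.

*The target is charged.* While the cutoffs and walls are inactive, the force on $Y_t$ is $B_L^2(\alpha\tilde X_j-\gamma Y_t)$. The force on the source is $-B_L^2\alpha Y_t$, or zero if $j=0$. These forces move the iterates only in step $t$ and its side steps.

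By induction along the queries, until the next pulse we have $Y_t=O(\alpha\rho)=O(\varepsilon\bar A_j)$, and the source is $X+O(\alpha^2\rho)$. So the cutoffs and walls remain inactive. In step $t$ and its side steps we have the sharper bound $Y_t=O(\eta_t\alpha\rho)$.

In step $t$, the force on $Y_t$ is $\alpha X+O(\gamma\alpha\rho)$ on $I_L$ and zero elsewhere. Since $d_L$ vanishes on $I_L$,
$$Y_t(u_t^i)=\eta_t\alpha X\,d_L(i)+O(\gamma\eta_t\alpha\rho)=O(\gamma\eta_t\alpha\rho)\qquad(i\in I_L).$$
Step $t$ therefore moves the target to $\eta_t\alpha X(b(I_L)+O(\gamma))$, but moves the source by only $O(\gamma\eta_t^2\alpha^2\rho)$. The side steps have total length $O(\kappa\eta_t)$. Including them, the final value $\bar Y_t$ of the target and the change in the source satisfy
$$|\bar Y_t|\asymp\eta_t\alpha\rho,\qquad|\text{change in the source}|=O(\kappa\eta_t^2\alpha^2\rho)=O(\kappa\bar Y_t^2/\rho). \tag{15}$$

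*A stage doubles the signal.* End stage $j$ as soon as $\sum_{t\in P_j}\bar Y_t^2\ge4\rho_j^2$, and define
$$\rho_{j+1}=\Big(\sum_{t\in P_j}\bar Y_t^2\Big)^{1/2}\in[2\rho_j,3\rho_j],\qquad X_{j+1}=\sum_{t\in P_j}\frac{\bar Y_t}{\rho_{j+1}}Y_t.$$
By (15), the source changes by $O(\kappa\rho_j)$ in total, so it does stay in $[\rho_j/2,3\rho_j/2]$. The new source starts the next stage at $\rho_{j+1}$.

Before then, $X_{j+1}$ lies within $O(\varepsilon\rho_j)$ of $[0,\rho_{j+1}]$, so its wall is inactive. During the next stage the old targets move proportionally, as $Y_t=\bar Y_tX_{j+1}/\rho_{j+1}$. Their walls also stay inactive.

*There are enough pulses.* Let $\rho_*=\varepsilon^2A\sqrt V\le1$ and $\rho_0=\rho_*/\Lambda$. Let $K$ be the first even index with $\rho_K\ge\rho_*$. Then $K\le C\log n$ and $\rho_K\le9\rho_*$.

By (15), stage $j$, whether complete or not, uses $O(\alpha_j^{-2})$ of the sum in (12). The total is at most a constant times
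$$\sum_{j<K}\alpha_j^{-2}\le\varepsilon^{-2}\Big(K+\sum_{j<K}\rho_j^2/A^2\Big)\le C\log n+O(\varepsilon^2V).$$
This is smaller than the sum in (12) when $\varepsilon$ is small and $C_0$ is large. So all $K$ stages are completed, and
$$\rho_K\ge\varepsilon^2A\sqrt V\ge c\,\theta^k/\sqrt H. \tag{16}$$
We have $X_K\ge-O(\varepsilon\rho_K)$ at every point of the run, and $X_K\ge(1-O(\varepsilon))\rho_K$ at every point of time at least $H$.

**Step 6: population risk.** At least half of the $2n$ symbols are missing from $S$. So the entry of $\mathbb EU_z$ at $\sigma_S$ is at least $1/2$.

Let $(x^*,0)$ be the population saddle point, so that $\min_{\mathcal X}R=F(x^*,0)$. By Step 4, $F(x,0)-F(x^*,0)\ge\mu q'^2/4$. Let the maximizer choose $y_*\in\{0,\mathbf 1_{\sigma_S}\}$ and set all its other variables to zero. Both choices lie in $\mathcal Y$. For any convex combination of points of the run, this gives
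$$R(x)-\min_{\mathcal X}R\ge\frac\mu4q'^2+\frac\gamma2\max\{X_K,0\}.$$

If at least half of the weight is on times below $H$, then $q'\gtrsim1$, because $q'$ is always positive and is of order $1$ at those times. Otherwise $X_K\ge\rho_K/4$. Together with $\mu=1/H$ and (16), this proves the proposition. ∎

*Proof of Theorem 1(b).* We first handle schedules of small total length. Suppose that $\sum_{t<T}\eta_t\le H_0$, where $H_0\ge1$. Take $f=\lambda x^2/2$ and $x_0=1$, with $\lambda$ a small constant multiple of $1/H_0$. By Lemma 3, all iterates and queries are at least a positive constant. Every convex combination therefore has
$$R(x)-\min_{\mathcal X}R\ge c/H_0. \tag{17}$$

Now let $H_0=C_1T^{2k/(2k+1)}$, with $C_1$ large. If the total length is at most $H_0$, then (17) proves the claim. Otherwise, take the first $N$ with $H\ge H_0$, so that $H\le H_0+1$. Since $H\ge C_1T^{2/3}$ and $T\ge\log^3n$,
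$$V\ge\frac{H^2}T\ge C_1^2\log n,\qquad V\theta\ge\frac{H^3}{2T^2}\ge\frac{C_1^3}2.$$
So Proposition 1 applies. Finally, $H^{k+1/2}\ge T^k$ gives $\theta^k/\sqrt H\ge2^{-k}/H$. The excess primal risk is therefore at least $c/H$, as required. ∎

## B Proofs of the Corollaries

*Proof of Corollary 1.* In view of Theorem 1, it remains to prove a lower bound of order $n^{-1/2}$. Take $f=y(x-z)$ with $z\in\{-1,1\}$ and $v_0=0$. This problem is admissible, and its excess primal risk is $3|x-\mathbb Ez|$. The two sample distributions with $\mathbb Ez=\pm1/(4\sqrt n)$ are within total variation distance $1/2$, by Pinsker's inequality. By Le Cam's two-point argument, every algorithm has expected risk $\Omega(n^{-1/2})$ on one of them. ∎

The step counts in Table 1 follow by solving $\Phi_k\asymp n^{-1/2}$. A run shorter than $\log^3n$ steps cannot do better, because it can be extended to that length, which only enlarges the convex hull.

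*Proof of Corollary 2.* Let the step be $\eta$. Apply Proposition 1 with $N=\lceil2C_0\log n/\eta^2\rceil$, extending the run if necessary. Then $\theta=\eta/2$ and $H$ has order $\log n/\eta$, so the risk is at least $c\,\eta^{k+1/2}/\log n$. This proves the claim when $\eta\ge T^{-2/(2k+3)}$. For smaller $\eta$, apply (17) with $H_0=T^{(2k+1)/(2k+3)}$. ∎
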